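# The Price of Positive Definiteness in Factor-Based Covariance Estimation for Large Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

The covariance matrix of $p$ returns is estimated from their joint sample covariance matrix with a fixed number of factors. It is then used in the unconstrained Markowitz portfolio for a non-random mean vector on which the estimator does not depend. Under normality, as $p$ and the degrees of freedom $n$ tend to infinity, we find the minimax fraction of the optimal squared Sharpe ratio over all loadings and mean vectors. The residual covariance matrix is assumed to be accurately estimable, as when it is spherical, or diagonal with $\log p=o(n)$. For $c=p/n$, the fraction is $(1+2\sqrt c)/(1+\sqrt c)^2$, and it is attained by giving the factor part of the estimator the weight $1/(1+\sqrt c-c)$. For $c>(3+\sqrt5)/2$ this weight is negative, and no positive semidefinite estimator is minimax. We also find the exact value for positive semidefinite estimators, which decays like $4/c$ instead of $2/\sqrt c$. Finally, we determine the largest return that can be guaranteed while a variance bound is respected.

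*Key words and phrases:* Covariance matrix, factor model, high dimension, indefinite estimator, Kantorovich inequality, minimaxity, portfolio management, Sharpe ratio.

## 1 Introduction

In portfolio management, one estimate of a large covariance matrix is often shared by many investors, each with a different vector of expected returns. The sample covariance matrix cannot be inverted when the dimension $p$ exceeds the sample size $N$. Invertible substitutes have been built by shrinkage, as in Ledoit and Wolf (2003, 2017), and from factor models, as in Fan, Fan and Lv (2008) and Fan, Liao and Mincheva (2011). Positive definiteness is usually regarded as a minimal requirement on such an estimate. In this paper we show that the requirement has a cost, and we compute it.

Let $(y_i,x_i)$, $i=1,\dots,N$, be independent copies of a normal vector of $p$ returns and $q$ factors, whose covariance matrix is positive definite with blocks $\Sigma_{ij}$. Then
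$$
\Sigma_{11}=\Sigma_{11.2}+F,\qquad F=B\Sigma_{22}B^T,\qquad B=\Sigma_{12}\Sigma_{22}^{-1},
$$
where $B$ is the matrix of loadings. Let $V$ be the matrix of centered sums of squares and products, and put $n=N-1$, $c=p/n$ and
$$
\widehat\Sigma_{ij}=V_{ij}/n,\qquad \widehat F=\widehat\Sigma_{12}\widehat\Sigma_{22}^{-1}\widehat\Sigma_{21},\qquad \widehat\Sigma_{11.2}=\widehat\Sigma_{11}-\widehat F=V_{11.2}/n .
$$
Ikeda and Kubokawa (2015) proposed the doubly weighted estimator
$$
\widehat\Sigma(\gamma,\beta)=\gamma\widehat\Sigma_{11.2}+(1-\gamma)\Lambda(\widehat\Sigma_{11.2})+\beta\widehat F+(1-\beta)\Lambda(\widehat F),\tag{1.1}
$$
where $\Lambda$ takes the spherical or the diagonal part of a matrix. Its distinctive feature is the free weight $\beta$ on the factor part. They chose the weights by mean squared error, and found in simulations that the resulting Markowitz portfolios stay below or close to a prescribed variance bound.

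We ask which weight the factor part should receive when the portfolio itself is the criterion. For a non-random vector $\mu\ne0$ of expected returns, known to the investor, define the efficiency of a portfolio $w$ by
$$
\mathrm{Eff}(w)=\frac{(\mu^Tw)^2}{(w^T\Sigma_{11}w)(\mu^T\Sigma_{11}^{-1}\mu)},\qquad \mathrm{Eff}(0)=0 .\tag{1.2}
$$
This is the attained fraction of the optimal squared Sharpe ratio. When $\mu$ is the vector of ones, it is the minimum variance divided by the variance of $w/\mu^Tw$. By an *estimator* we mean a symmetric matrix $\widehat\Omega=\widehat\Omega(V)$ which estimates $\Sigma_{11}^{-1}$ and does not depend on $\mu$. The investor holds a multiple of $\widehat\Omega\mu$, and the estimator is judged at the least favorable $(B,\mu)$.

The closest formulation is that of Donoho and Ghorbani (2018), from whom we take the idea of one estimate serving many users. They let $\mu$ be least favorable *given the estimate*. The Kantorovich inequality then turns the problem into one about a condition number, which they minimize over orthogonally equivariant eigenvalue shrinkers in the spiked model. Here $\mu$ is a parameter, fixed before the data are drawn, and all estimators compete.

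A second line of work concerns the bias that errors in the loadings cause in optimized portfolios. Goldberg, Papanicolaou and Shkolnik (2022), Goldberg, Gurdogan and Kercheval (2023) and Gurdogan and Shkolnik (2024) correct it, for latent factors and fixed $n$, by positive definite estimates tailored to the given $\mu$ or constraints. Ding, Li and Zheng (2021) and Chang, Ding, Shi and Zhang (2026) give conditions under which estimated minimum variance portfolios are asymptotically optimal. The condition on factor strength in the latter paper entails $p=o(n^2)$. To our knowledge, neither the minimax value of (1.2) in this model nor a loss due to positive definiteness has been identified before.

We prove that, when $\Sigma_{11.2}$ can be estimated accurately in the sense of (A2) below, the asymptotic minimax efficiency is
$$
e^*(c)=\frac{1+2\sqrt c}{(1+\sqrt c)^2}.\tag{1.3}
$$
It is attained by the weight $1/(1+\sqrt c-c)$, and no rule tailored to $\mu$ has a better worst case. Among positive semidefinite estimators the value is
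$$
e^+(c)=\begin{cases}e^*(c),& c\le(3+\sqrt5)/2,\\[1mm] \dfrac{4c^2(c-1)}{(c^2+c-1)^2},& c>(3+\sqrt5)/2,\end{cases}\tag{1.4}
$$
which is strictly smaller in the second case. For example, when $p=4n$ a minimax estimator is obtained by *subtracting* $\widehat F$ from the estimated residual covariance matrix.

Section 2 defines the estimators and bounds their efficiency from below. Section 3 gives the matching bounds for all competitors, including the case of weak factors. Section 4 tabulates the values, Section 5 treats variance bounds, and Section 6 concludes. All proofs are in the Appendix.

## 2 Weighted Estimators and Portfolio Efficiency

### 2.1 Weighted estimators

Let $\widehat D$ be a positive definite estimator of $\Sigma_{11.2}$ computed from $V_{11.2}$. With $m=n-q$, the two basic choices are:

(C1) Sphericity: $\widehat D=(mp)^{-1}\mathrm{tr}(V_{11.2})I$.

(C2) Diagonality: $\widehat D=(m-2)^{-1}\mathrm{diag}(V_{11.2})$.

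We consider $\widehat D+\beta\widehat F$ for real $\beta$, and write $\beta=1/(k-c)$. With $G=\widehat D^{-1/2}\widehat\Sigma_{12}\widehat\Sigma_{22}^{-1/2}$, its inverse is
$$
\widehat\Omega_k=\widehat D^{-1/2}\Big[I-G\{(k-c)I_q+G^TG\}^{-1}G^T\Big]\widehat D^{-1/2}.\tag{2.1}
$$
This matrix exists almost surely for every $k$, including $k=c$, and it is positive semidefinite for $k\ge c$. The usual factor estimator corresponds to $k=1+c$.

In case (C1) these estimators are, up to a scalar, members of the class (1.1). Indeed,
$$
\widehat\Sigma(0,\beta')=\beta'\{(k-c)\widehat D+\widehat F\}\quad\text{for}\quad \beta'=\mathrm{tr}\,\widehat\Sigma_{11}/\mathrm{tr}\{(k-c)\widehat D+\widehat F\}.
$$

The subtraction of $cI_q$ from $G^TG$ in (2.1) is an errors-in-variables correction of the kind used by Shanken (1992) for cross-sectional regressions, and $k$ is a ridge parameter added afterwards. Negative ridge parameters are known to be useful in regression; see Kobak, Lomond and Sanchez (2020).

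### 2.2 Approximation of the efficiency under normality

All parameters, as well as $k$, may vary with $n$. A statement that holds along every sequence of $(B,\mu)$ thus holds uniformly in $(B,\mu)$. We use the following conditions.

(A1) $n\to\infty$, $p\to\infty$, and $q\ge1$ is fixed.

(A2) The largest and smallest eigenvalues of $\widehat D^{-1}\Sigma_{11.2}$ tend to one in probability, and $\mathrm{tr}(\widehat D^{-1}\Sigma_{11.2})=p+o_p(n+\sqrt{np})$.

(A2′) The trace condition in (A2) holds, and the eigenvalues lie in $[\tau_1-o_p(1),\tau_2+o_p(1)]$ for constants $0<\tau_1\le1\le\tau_2$.

(A3) The largest eigenvalue of $\Sigma_{11.2}^{-1}F$ is at most $\ell$, for a given $\ell=\ell_n\in(0,\infty]$.

Condition (A1) does not restrict $c$. In (A3), bounded $\ell$ describes weak factors, and $\ell=\infty$ leaves the loadings arbitrary. For bounded $c$, the trace condition in (A2) follows from the eigenvalue condition, so any $\widehat D$ that is consistent in this sense can be used.

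**Lemma 2.1.** *Assume* (A1). *Then* (A2) *holds in case* (C1) *if $\Sigma_{11.2}$ is spherical, and in case* (C2) *if $\Sigma_{11.2}$ is diagonal and $\log p=o(n)$. In case* (C1), *condition* (A2′) *holds whenever the eigenvalues of $p\Sigma_{11.2}/\mathrm{tr}\,\Sigma_{11.2}$ lie in $[\tau_1,\tau_2]$.*

Put $L=\widehat D^{-1/2}B\widehat\Sigma_{22}^{1/2}$ and $\nu=\widehat D^{-1/2}\mu$. Let $\ell_1\ge\dots\ge\ell_p$ be the eigenvalues of $LL^T$, and let $\nu_j$ be the coordinates of $\nu$ in a corresponding orthonormal eigenbasis. Define
$$
r_0=\sum_j\frac{\nu_j^2}{1+\ell_j},\qquad \pi_j=\frac{\nu_j^2}{r_0(1+\ell_j)},\qquad h_j=\frac{\ell_j}{k+\ell_j},\qquad z_j=1+(k-1)h_j .
$$

**Lemma 2.2.** *Assume* (A1) *and* (A2). *Let $k\ge\max(1,\sqrt c)$ and $w=\widehat\Omega_k\mu$. Then, for arbitrary $B$ and $\mu$,*
$$
\frac{\mu^Tw}{\mu^T\Sigma_{11}^{-1}\mu}=(1+o_p(1))\sum_j\pi_jz_j,\qquad
\frac{w^T\Sigma_{11}w}{\mu^T\Sigma_{11}^{-1}\mu}=(1+o_p(1))\sum_j\pi_jz_j\Big(z_j+\frac{ch_j}{k}\Big).
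$$
*If $k<c$, then $\widehat\Omega_k$ has exactly $q$ negative eigenvalues with probability tending to one.*

These formulas lead to a bound of Kantorovich type. For $k>1$, let
$$
K(k)=\frac{1+\ell}{k+\ell}\Big(k+\frac c{k-1}\Big),\qquad \psi(K)=\frac{4K}{(1+K)^2},
$$
where $(1+\ell)/(k+\ell)$ is read as one if $\ell=\infty$.

**Theorem 2.1.** *Assume* (A1), (A2) *and* (A3), *and let $k>1$ and $k\ge\sqrt c$. Then, for arbitrary $\mu$,*
$$
\mathrm{Eff}(\widehat\Omega_k\mu)\ge(1-o_p(1))\,\psi(K(k)).
$$
*For $\ell=\infty$ and under* (A2′) *in place of* (A2), *the bound holds with the additional factor $\tau_1/\tau_2$.*

We have $K(k)>1$, and $\psi$ is strictly decreasing on $[1,\infty)$. For finite $\ell$, the derivative of $K(k)$ has the sign of
$$
f(k)=\ell(k-1)^2-2c(k-1)-c(1+\ell).\tag{2.2}
$$
Hence $K(k)$ is strictly decreasing up to
$$
k^*=1+c/\ell+\sqrt{c+c/\ell+c^2/\ell^2}\tag{2.3}
$$
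and strictly increasing afterwards. This remains true for $\ell=\infty$, where $k^*=1+\sqrt c$. Under the constraint $k\ge c$, the best choice is $k^+=\max(k^*,c)$. Both $k^*$ and $k^+$ satisfy the conditions of Theorem 2.1.

## 3 Minimaxity and the Price of Positive Definiteness

Our main result is that these two choices cannot be improved by leaving the class (2.1).

**Theorem 3.1.** *Assume* (A1). *Let $\Sigma_{11.2}$, $\Sigma_{22}$ and $\ell$ be arbitrary and known.*

(i) *For any prescribed $\mu\neq0$ and any portfolios $w=w(V)$, which may depend on $\mu$, there are loadings satisfying* (A3) *for which*
$$
\mathrm{Eff}(w)\le(1+o_p(1))\,\psi(K(k^*)).
$$

(ii) *For any positive semidefinite estimators $\widehat\Omega$, there are loadings satisfying* (A3) *and non-random vectors $\mu$ for which*
$$
\mathrm{Eff}(\widehat\Omega\mu)\le(1+o_p(1))\,\psi(K(k^+)).
$$

Under (A2), Theorem 2.1 shows that $\widehat\Omega_{k^*}$ and $\widehat\Omega_{k^+}$ attain these bounds, and we call the bounds the minimax efficiencies. They differ exactly when $c>k^*$. For finite $\ell$, this means that
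$$
c>1\quad\text{and}\quad \ell(c^2-3c+1)>c(2c-1).
$$
For $\ell=\infty$ we have $K(k^*)=1+2\sqrt c$ and $K(c)=c^2/(c-1)$, and $c>1+\sqrt c$ is equivalent to $c>(3+\sqrt5)/2$. This gives the following corollary.

**Corollary 3.1.** *Assume* (A1) *and* (A2), *with unrestricted loadings. The minimax efficiency is $e^*(c)$ in* (1.3), *and it is attained by the inverse of*
$$
\widehat D+\frac{\widehat F}{1+\sqrt c-c},\tag{3.1}
$$
*understood as $\widehat\Omega_{1+\sqrt c}$. Among positive semidefinite estimators, the minimax efficiency is $e^+(c)$ in* (1.4). *We have $e^+(c)<e^*(c)$ if and only if $c>(3+\sqrt5)/2$, and $e^*(c)/e^+(c)\sim\sqrt c/2$ as $c\to\infty$.*

The advantage does not require a strict factor model. Suppose only that $\Sigma_{11.2}$ has bounded condition number. By Lemma 2.1 and Theorem 2.1, the estimator (3.1) in case (C1) still has efficiency at least a constant multiple of $e^*(c)$. For large $c$, its worst case is therefore better than that of every positive semidefinite estimator, even one that knows $\Sigma_{11.2}$.

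The reason can be seen with one strong factor and $\Sigma_{11}=I+bb^T$. Let $\hat b$ be the estimated loading vector, and let $\mu$ be close to $b$. A hedged portfolio $w\approx\mu-\hat b$ is short in the estimation error, whose squared length is about $c$. Its true factor exposure is thus $b^Tw\approx\hat b^Tw+c$. For large $c$, the investor should compensate by making the estimated exposure $\hat b^Tw$ negative. Lemma A.2 shows that a positive semidefinite matrix chosen without knowledge of $\mu$ can do so only to a negligible extent.

In very high dimension the loss occurs even when $\mu$ is far from the span of the loadings. For a constant $\varepsilon_0>0$, consider the conditions:

(A4) The $q$ largest eigenvalues of $\Sigma_{11.2}^{-1}F$ are at least $\varepsilon_0p$.

(A5) $\mu^T\Sigma_{11}^{-1}\mu\ge\varepsilon_0\,\mu^T\Sigma_{11.2}^{-1}\mu$.

**Theorem 3.2.** *Assume* (A1).

(i) *Under* (A2), (A4) *and* (A5), *$\mathrm{Eff}(\widehat\Omega_{1+\sqrt c}\,\mu)\to1$ in probability. If $p=o(n^2)$, the same holds for the positive definite estimator $\widehat\Omega_{1+c}$.*

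(ii) *Let $p/n^2\to\infty$, and let $\Sigma_{11.2}$ and $\Sigma_{22}$ be arbitrary and known. For any positive semidefinite estimators $\widehat\Omega$, there are $(B,\mu)$ satisfying* (A4) *and* (A5) *with $\varepsilon_0=1/3$ for which $\mathrm{Eff}(\widehat\Omega\mu)\to0$ in probability.*

Thus, when $n\to\infty$ and $p/n^2\to\infty$, a consistent procedure must either depend on $\mu$, as the eigenvector corrections cited in Section 1 do, or give up positive semidefiniteness.

## 4 Numerical Values

Table 1 evaluates the asymptotic formulas for unrestricted loadings; it is not a simulation. The levels $g^*$ and $g^+$ are defined in Section 5.

Table 1: Minimax weight, minimax efficiencies and guaranteed levels

| $c$ | weight in (3.1) | $e^*$ | $e^+$ | $g^*$ | $g^+$ |
|---|---|---|---|---|---|
| 0.25 | 0.800 | 0.889 | 0.889 | 0.800 | 0.800 |
| 1 | 1.000 | 0.750 | 0.750 | 0.500 | 0.500 |
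| 2 | 2.414 | 0.657 | 0.657 | 0.354 | 0.333 |
| 4 | −1.000 | 0.556 | 0.532 | 0.250 | 0.200 |
| 9 | −0.200 | 0.438 | 0.327 | 0.167 | 0.100 |
| 25 | −0.053 | 0.306 | 0.142 | 0.100 | 0.038 |
| 100 | −0.011 | 0.174 | 0.039 | 0.050 | 0.010 |

## 5 Application to Variance Bounds

We return to the problem in Section 5 of Ikeda and Kubokawa (2015), without the budget constraint. The largest expected return subject to $w^T\Sigma_{11}w\le\sigma_0^2$ is $R=\sigma_0(\mu^T\Sigma_{11}^{-1}\mu)^{1/2}$. The plug-in portfolio is
$$
\hat w=\sigma_0\,\widehat\Omega\mu/(\mu^T\widehat\Omega\mu)^{1/2},
$$
with $\hat w=0$ if $\mu^T\widehat\Omega\mu\le0$. The weights chosen by mean squared error do not keep the variance bound for every $\mu$.

**Proposition 5.1.** *Assume* (A1), (A4) *and $c\to c_0\in(0,\infty)$. Let $\Sigma_{11.2}=\sigma^2I$ with $\sigma^2$ fixed, and let the diagonal entries of $\Sigma_{11}$ be bounded. Let $\widehat\Omega=\widehat\Sigma(\gamma,\beta)^{-1}$ with the spherical target, where $(\gamma,\beta)\to(0,1)$ in probability. This covers the optimal and the plug-in weights of Ikeda and Kubokawa (2015). If $\mu$ lies in the column space of $B$, then*
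$$
\hat w^T\Sigma_{11}\hat w/\sigma_0^2\to1+c_0+\frac{c_0}{1+c_0}\quad\text{in probability.}
$$

For $p=n$, the actual variance is thus $2.5$ times the bound when expected returns are fully explained by the loadings.

For given $\Sigma_{11.2}$ and $\Sigma_{22}$, say that $\widehat\Omega$ *guarantees the level* $g=g_n>0$ if, along every sequence of $(B,\mu)$,
$$
\hat w^T\Sigma_{11}\hat w\le(1+o_p(1))\sigma_0^2\quad\text{and}\quad \mu^T\hat w\ge(1-o_p(1))\sqrt g\,R .\tag{5.1}
$$
Put $g^+=1/(1+c)$. Put $g^*=g^+$ for $c\le1$, and $g^*=1/(2\sqrt c)$ for $c>1$.

**Theorem 5.1.** *Assume* (A1).

(i) *Under* (A2), *the estimator $\widehat\Omega_k/(k+c/k)$ guarantees the level $g^*$ for $k=\max(1,\sqrt c)$. For $k=\max(1,c)$, it is positive semidefinite and guarantees the level $g^+$.*

(ii) *Even if $\Sigma_{11.2}$ and $\Sigma_{22}$ are known, every guaranteed level satisfies $g\le(1+o(1))g^*$. If the estimator is positive semidefinite, then $g\le(1+o(1))g^+$.*

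For this criterion, positive semidefiniteness has a cost as soon as $p/n$ has a limit greater than one.

## 6 Concluding Remarks

Once the weight on the factor part is allowed to leave $[0,1]$, it yields an estimator that is minimax for portfolio efficiency under (A1) and (A2). In high dimension this estimator is indefinite, and Theorems 3.1 and 5.1 give the exact loss from insisting on positive semidefiniteness.

The guarantees hold for each $\mu$ with high probability, and not for all $\mu$ simultaneously, since an indefinite $\widehat\Omega$ has data-dependent directions with $\mu^T\widehat\Omega\mu=0$. The estimator is meant to be used through the formula $\widehat\Omega\mu$, and not as the objective of a quadratic program. We have not treated inequality constraints, errors in $\mu$, non-normal distributions or growing $q$. For an unstructured $\Sigma_{11.2}$ with bounded condition number, our results determine the order of the unrestricted minimax efficiency but not its constant.

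## A Proofs

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. We shall use that $\psi(tK)\ge\psi(K)/t$ for $t\ge1$.

### A.1 Proofs of Lemmas 2.1 and 2.2

By Lemma A.2 of Ikeda and Kubokawa (2015), the following facts hold for all $p$ and $n\ge q$. The matrix $V_{11.2}$ is a sum of $m$ outer products of independent $\mathcal N_p(0,\Sigma_{11.2})$ vectors, and it is independent of $(V_{12},V_{22})$. Also, $V_{22}\sim\mathcal W_q(n,\Sigma_{22})$ and $V_{12}\mid V_{22}\sim\mathcal N_{p,q}(BV_{22},\Sigma_{11.2},V_{22})$. Put $\Gamma=\widehat D^{-1/2}\Sigma_{11.2}\widehat D^{-1/2}$.

*Proof of Lemma 2.1.* In case (C1), $\mathrm{tr}\,V_{11.2}/(m\,\mathrm{tr}\,\Sigma_{11.2})$ has mean one and variance at most $2\tau_2/(mp)$. This gives the eigenvalue bounds and $\mathrm{tr}\,\Gamma=p+O_p(\sqrt{p/n})$. Sphericity is the case $\tau_1=\tau_2=1$.

In case (C2), $\Gamma$ is diagonal with independent entries distributed as $(m-2)/\chi^2_m$. They have mean one and variance $2/(m-4)$, so again $\mathrm{tr}\,\Gamma=p+O_p(\sqrt{p/n})$. The exponential tail bound for $\chi^2_m$ and a union bound give $\|\Gamma-I\|=o_p(1)$ when $\log p=o(n)$. □

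*Proof of Lemma 2.2.* We work under (A2′) until the last step. Given $(V_{11.2},V_{22})$, the columns of $Z=G-L$ are independent $\mathcal N_p(0,\Gamma/n)$. Hence $\|Z^TC\|=O_p(n^{-1/2})\|C\|$ for every function $C$ of $(V_{11.2},V_{22})$ with at most $q$ columns. Moreover,
$$
\Delta:=Z^TZ-cI_q=(n^{-1}\mathrm{tr}\,\Gamma-c)I_q+O_p(\sqrt p/n)=o_p(k),
$$
and so $\|Z\|=O_p(k)$. Put
$$
M=kI_q+L^TL,\qquad \widehat M=(k-c)I_q+G^TG=M+L^TZ+Z^TL+\Delta .
$$
Since $\|LM^{-1/2}\|\le1$ and $\|M^{-1}\|\le1/k$, we have
$$
M^{-1/2}\widehat MM^{-1/2}=I_q+o_p(1).\tag{A.1}
$$
The bracket in (2.1) has $p-q$ unit eigenvalues, and its other eigenvalues are those of $(k-c)\widehat M^{-1}$. Thus (A.1) proves the last assertion of the lemma.

Let $a=\widehat M^{-1}G^T\nu$ and $u=\nu-Ga=\widehat D^{1/2}w$. Let $a_0=M^{-1}L^T\nu$, $u_0=\nu-La_0$ and
$$
r=|u_0|^2+k|a_0|^2,\qquad v=|u_0|^2+(k^2+c)|a_0|^2 .
$$
Since $k\ge\max(1,\sqrt c)$, we have $r\le v\le2kr$. The difference $\delta=a-a_0$ satisfies
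$$
\widehat M\delta=Z^Tu_0-L^TZa_0-\Delta a_0 .
$$
Multiply by $M^{-1/2}$, and use (A.1), $|u_0|\le\sqrt v$ and $k|a_0|\le\sqrt v$. This gives
$$
|M^{1/2}\delta|=o_p(\sqrt{v/k}),\qquad k|\delta|=o_p(\sqrt v).\tag{A.2}
$$
We also have
$$
|u_0-Za_0|^2=|u_0|^2+c|a_0|^2+o_p(r).\tag{A.3}
$$

The quadratic function $Q(t)=|\nu-Gt|^2+(k-c)|t|^2$ equals $\nu^Tu+(t-a)^T\widehat M(t-a)$. Taking $t=a_0$ and using (A.1)–(A.3), we obtain
$$
\mu^Tw=\nu^Tu=Q(a_0)-\delta^T\widehat M\delta=r+o_p(r).
$$

Next, $u=u_0-Za_0-L\delta-Z\delta$, so (A.2) and (A.3) give $|u|^2=|u_0|^2+c|a_0|^2+o_p(v)$. From $G^Tu=(k-c)a$ it follows that
$$
L^Tu=(k-c)a-Z^Tu=ka+\Delta a-Z^Tu_0+(Z^TLM^{-1/2})M^{1/2}\delta=ka_0+o_p(\sqrt v).
$$
Therefore $u^T(I+LL^T)u=v+o_p(v)$.

Since $u_0=k(kI+LL^T)^{-1}\nu$ and $ka_0=L^Tu_0$, diagonalizing $LL^T$ gives
$$
r=r_0\sum_j\pi_jz_j,\qquad v=r_0\sum_j\pi_jz_j(z_j+ch_j/k).
$$
Finally,
$$
\widehat D^{-1/2}\Sigma_{11}\widehat D^{-1/2}=\Gamma+L\widehat\Sigma_{22}^{-1/2}\Sigma_{22}\widehat\Sigma_{22}^{-1/2}L^T
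$$
lies between $(\tau_1-o_p(1))(I+LL^T)$ and $(\tau_2+o_p(1))(I+LL^T)$. Under (A2) we may take $\tau_1=\tau_2=1$, which proves the lemma. Under (A2′) we obtain
$$
\mathrm{Eff}(w)\ge(1-o_p(1))\frac{\tau_1}{\tau_2}\,\frac{r^2}{r_0v}.\tag{A.4}
$$
□

### A.2 Proof of Theorem 2.1

We follow the usual chord proof of the Kantorovich inequality. Let $K=K(k)$ and $z=k(1+\ell)/(k+\ell)$, so that $K/z=1+c/\{k(k-1)\}$. Since $h_j=(z_j-1)/(k-1)$,
$$
z_j(z_j+ch_j/k)-(1+K)z_j+K=(K/z)(z_j-1)(z_j-z).\tag{A.5}
$$
If $\ell_1\le\ell$, then $1\le z_j\le z$ and the right side is non-positive. Averaging with the weights $\pi_j$ gives
$$
(1+K)r\ge v+Kr_0\ge2\sqrt{Kr_0v},
$$
that is, $r^2/(r_0v)\ge\psi(K)$. With (A.4), this proves the theorem for $\ell=\infty$.

For finite $\ell$, (A2) and (A3) give $\ell_1\le(1+o_p(1))\ell$. Replacing $\ell$ by $\max(\ell,\ell_1)$ multiplies $K$ by $1+o_p(1)$, and the result follows. □

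### A.3 Two lemmas for the converse bounds

The criteria and positive semidefiniteness are invariant under non-singular linear transformations of $y$ and of $x$. In the converse bounds we may therefore assume that $\Sigma_{11.2}=I_p$ and $\Sigma_{22}=I_q$. Let $b$ be the first column of $B$, and put $n'=n+n^{2/3}$.

**Lemma A.1.** *Let $\hat b=b+\zeta$ with $\zeta\sim\mathcal N_p(0,I/n')$. There is a random element $U$, independent of $\zeta$ and with a law free of $B$, with the following property. Some function of $\hat b$, $U$ and the other columns of $B$ has a law within total variation distance $P(\chi^2_n>n')=o(1)$ of the law of $V$.*

*Proof.* The matrix $V$ has the law of the Gram matrix of the rows of $BX+\mathcal E$ and $X$, where $X$ and $\mathcal E$ are independent standard normal matrices of sizes $q\times n$ and $p\times n$. Let $x^T$ be the first row of $X$. Replace $\mathcal E$ by
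$$
\mathcal E'=\zeta x^T+\mathcal E(I_n-xx^T/n')^{1/2},
$$
omitting the second term if $|x|^2>n'$. Given $X$ with $|x|^2\le n'$, the matrix $\mathcal E'$ is standard normal. Also, $BX+\mathcal E'$ involves $(b,\zeta)$ only through $\hat b$. Take $U=(X,\mathcal E)$. □

In the converse bounds, $V$ is replaced by this function and $(B,\mu)$ is drawn from a prior, independently of $(\zeta,U)$. Suppose that a bound and the required restrictions on $(B,\mu)$ hold with probability tending to one under the prior. Then Fubini's theorem gives non-random parameters that satisfy the restrictions and at which the bound holds with probability tending to one.

**Lemma A.2.** *Let $\Omega$ be a fixed symmetric matrix, $\bar b$ a fixed vector, $\eta\sim\mathcal N_p(0,\omega I)$ and $w=\Omega(\bar b+\eta)$. For $t\ge2$,*
$$
P\big(|\bar b^T\Omega\eta|>t^2\sqrt\omega\,|w|\big)\le2/t .
$$
*In particular, if $\Omega$ is positive semidefinite, then $\bar b^Tw\ge-O_p(\sqrt\omega)|w|$, uniformly in $\Omega$, $\bar b$ and $p$.*

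*Proof.* We may assume that $e=\Omega\bar b\ne0$. Since $e^T\eta\sim\mathcal N(0,\omega|e|^2)$, we have $P(|e^T\eta|>t\sqrt\omega|e|)\le1/t$.

The variable $e^Tw/|e|^2$ is normal with mean one. It is either constant or, whatever its variance, has density at most $1/2$ on $[-1/2,1/2]$. Hence
$$
P(|w|\le|e|/t)\le P\big(|e^Tw|/|e|^2\le1/t\big)\le1/t .
$$
The two bounds give the first claim. The second follows from $\bar b^Tw=\bar b^T\Omega\bar b+\bar b^T\Omega\eta$. □

### A.4 Proof of Theorem 3.1

Set all columns of $B$ other than $b$ equal to zero. Then $\Sigma_{11}=I+bb^T$, and (A3) reads $|b|^2\le\ell$.

*Step 1: adjustment of $c$ and $\ell$.* Let $c'=p/n'$ and $\ell'=(1-p^{-1/3})\min(\ell,p)$. Let $k'$ be the value of $k^*$ in part (i), or of $k^+$ in part (ii), computed from $(c',\ell')$. Then $k=k'n'/n$ exceeds one, and $k\ge c$ in part (ii). Moreover,
$$
k+\frac c{k-1}\le\frac{n'}n\Big(k'+\frac{c'}{k'-1}\Big),\qquad \frac{1+\ell}{k+\ell}\le(1+o(1))\frac{1+\ell'}{k'+\ell'}.
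$$
The second inequality follows from $\ell/\ell'\to1$ when $\ell\le p$, and from $k'=O(1+c)=o(p)$ when $\ell>p$.

Thus the minimum of $K$ for $(c,\ell)$ is at most $1+o(1)$ times the minimum for $(c',\ell')$, and it suffices to prove the bounds for $(c',\ell')$. Under the prior $b\sim\mathcal N_p(0,\ell'I/p)$, the original condition (A3) holds with probability tending to one. We now drop the primes from $c'$, $\ell'$ and $k'$.

*Step 2: the least favorable prior.* Put
$$
K=K(k),\quad A=\frac{1+K}2,\quad \rho=\frac\ell{1+\ell},\quad h=\frac\ell{k+\ell},\quad z=1+(k-1)h .
$$
Then $\rho z=kh=(1-h)\ell$ and $1<z<K\le K(1+c)\le2+c=o(p)$. Define
$$
\lambda=\frac{z-A-ch/\ell}{1+c/\ell},\qquad \theta=c(h+\lambda),\qquad s=\frac\theta{A-1}.
$$
Direct substitution shows that
$$
z-A-ch/\ell=\frac{f(k)}{2(k+\ell)(k-1)},
$$
with $f$ as in (2.2). Hence $\lambda=0$ if $k=k^*$, and $\lambda>0$ if $k=c>k^*$. In both cases $\lambda(k-c)=0$ and $s>0$.

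Let $b$, $\alpha$ and $\zeta$ be independent centered normal vectors with covariance matrices $\ell I/p$, $sI/p$ and $cI/p$. Put
$$
\mu=b+\alpha,\qquad \hat b=b+\zeta,\qquad \iota=b/\ell-\alpha/s-\zeta/c .
$$
The vector $\iota$ is uncorrelated with $\mu$ and $\hat b$, and so it is independent of $(\mu,\hat b,U)$. The constants were chosen so that
$$
d:=zb+\alpha-h\zeta=A\mu+\lambda\hat b+\theta\iota .\tag{A.6}
$$

The expected inner product of (A.6) with $\iota$ gives
$$
\theta E|\iota|^2=z-1+h=\rho z .\tag{A.7}
$$
Its expected inner product with $\mu-h\hat b$ gives
$$
W:=\rho z^2+ch^2+s=A(\rho z+s)+\lambda h(k-c)=A(\rho z+s).
$$
On the other hand, (A.5) at $z_j=z$ gives $\rho z^2+ch^2=\rho(2Az-K)$, so that $W=2A(\rho z+s)-K(\rho+s)$. Consequently
$$
W=A(\rho z+s)=K(\rho+s).\tag{A.8}
$$

*Step 3: stochastic estimates.* Let $t$ be a scalar, and let $e\sim\mathcal N_p(0,\sigma I/p)$ be independent of $b$. We have $b^T\Sigma_{11}^{-1}b=\rho(1+o_p(1))$. We also have $e^T\Sigma_{11}^{-1}e=\sigma(1+o_p(1))$, because $\Sigma_{11}^{-1}\le I$ has $p-1$ unit eigenvalues. Conditioning on $b$ gives $b^T\Sigma_{11}^{-1}e=O_p(\sqrt{\rho\sigma/p})$. Therefore
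$$
(tb+e)^T\Sigma_{11}^{-1}(tb+e)=(1+o_p(1))(\rho t^2+\sigma),
$$
uniformly in $t$ and $\sigma$. In particular,
$$
\mu^T\Sigma_{11}^{-1}\mu=(1+o_p(1))(\rho+s),\qquad d^T\Sigma_{11}^{-1}d=(1+o_p(1))W .\tag{A.9}
$$

Let $w$ be any function of $(\mu,\hat b,U)$. By independence and (A.7), the conditional law of $\theta\iota^Tw$ is $\mathcal N(0,\theta\rho z|w|^2/p)$. Since $\theta=(A-1)s\le W$ and $z=o(p)$,
$$
\theta\iota^Tw=o_p(\sqrt W)|w| .\tag{A.10}
$$

*Step 4: part* (i). Here $\lambda=0$. By (A.6), (A.9), (A.10), the Cauchy–Schwarz inequality and $|w|^2\le w^T\Sigma_{11}w$,
$$
A|\mu^Tw|\le(1+o_p(1))\sqrt W\,(w^T\Sigma_{11}w)^{1/2}.\tag{A.11}
$$
By (A.8) and (A.9), it follows that $\mathrm{Eff}(w)\le(1+o_p(1))K/A^2=(1+o_p(1))\psi(K)$.

Now let $w_0$ be a rule for a prescribed vector $\mu_0$. For each $\mu$, choose measurably an orthogonal matrix $H_\mu$ that maps $\mu$ to a multiple of $\mu_0$. Apply $w_0$ to the data $(H_\mu y_i,x_i)$, and multiply the result by $H_\mu^T$. This defines a rule $w(V,\mu)$ whose efficiency at $(b,\mu)$ has the same law as that of $w_0$ at $(H_\mu b,\mu_0)$. Since $|H_\mu b|=|b|$, part (i) follows.

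*Step 5: part* (ii). Let $w=\widehat\Omega\mu$. Only the case $k=c>k^*$ remains. Given $(\hat b,U)$, the matrix $\widehat\Omega$ is fixed and $\mu\sim\mathcal N_p(\bar b,\omega I)$, where
$$
\bar b=\frac{\hat b}{1+c/\ell},\qquad p\omega=\frac{c\ell}{c+\ell}+s=\rho z+s=\frac WA .
$$
We have $0<\lambda(1+c/\ell)\le z$. Since $z<2A$, we also have $z^2\omega\le2zW/p=o(W)$. Lemma A.2 therefore gives $\lambda\hat b^Tw\ge-o_p(\sqrt W)|w|$. Together with (A.6) and (A.10), this yields
$$
0\le A\mu^Tw\le d^Tw+o_p(\sqrt W)|w| .
$$
Hence (A.11) holds again, and the conclusion follows as in Step 4. □

### A.5 Proof of Theorem 3.2

(i) By (A2), (A4) and (A5),
$$
\sum_{j\le q}\pi_j\le\frac{|\nu|^2}{r_0(1+\ell_q)}=O_p(1/p).
$$
For $j>q$ we have $z_j=1$ and $h_j=0$. Both sums in Lemma 2.2 are therefore $1+O_p((k^2+c)/p)$. The remainder tends to zero for $k=1+\sqrt c$, and also for $k=1+c$ if $p=o(n^2)$.

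(ii) Let $\alpha$ and the columns of $B$ be independent $\mathcal N_p(0,I)$ vectors, and put $\mu=b+\alpha$. Then $B^TB/p\to I_q$ and $|\mu|^2/p\to2$ in probability. Projecting on the orthogonal complement of the columns of $B$ gives $\mu^T\Sigma_{11}^{-1}\mu\ge(1-o_p(1))p$. Thus (A4) and (A5) hold with $\varepsilon_0=1/3$, with probability tending to one.

The vector $\iota=b-\alpha-n'\zeta\sim\mathcal N_p(0,(n'+2)I)$ is independent of $\mu$, $\hat b$, $U$ and the other columns of $B$. For $w=\widehat\Omega\mu$, this gives $\iota^Tw=O_p(\sqrt n)|w|$. Lemma A.2, applied conditionally with $\bar b=n'\hat b/(n'+1)$ and $\omega\le2$, gives $\hat b^Tw\ge-O_p(1)|w|$. Since $\mu=(n'+2)b-n'\hat b-\iota$,
$$
0\le\mu^Tw\le(n'+2)|b^Tw|+O_p(n)|w|=O_p(n)(w^T\Sigma_{11}w)^{1/2}.
$$
Hence $\mathrm{Eff}(w)=O_p(n^2/p)=o_p(1)$. □

### A.6 Proofs of Proposition 5.1 and Theorem 5.1

*Proof of Proposition 5.1.* The optimal weights in Lemma 2.1 of Ikeda and Kubokawa (2015) solve
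$$
J_{11}\gamma+J_{12}\beta=J_{10},\qquad J_{12}\gamma+J_{22}\beta=J_{20}.
$$
Under our assumptions, their Theorem 2.1 gives $J_{11}\to c_0\sigma^4$ and $J_{12},J_{10}\to0$. It also gives $J_{22}/a_2\to1$ and $J_{20}/a_2\to1$, where $a_2=p^{-1}\mathrm{tr}\,\Sigma_{11}^2$ is of order $p$. By their Theorem 3.1, the plug-in coefficients have the same limits in probability. Both pairs of weights thus tend to $(0,1)$.

Take $\widehat D$ as in (C1). We have $\|\widehat\Sigma_{11.2}\|=O_p(1)$ and $\mathrm{tr}\,\widehat F=O_p(p)$. Hence $\widehat\Sigma(\gamma,\beta)-(\widehat D+\widehat F)$ is the sum of $(\beta-1)\widehat F$ and a matrix of norm $o_p(1)$. It follows that $\widehat\Omega$ lies between $(1-o_p(1))\widehat\Omega_{1+c}$ and $(1+o_p(1))\widehat\Omega_{1+c}$.

Since $LL^T\le2GG^T+2\|Z\|^2I$, the matrix $\Sigma_{11}^{1/2}\widehat\Omega_{1+c}\Sigma_{11}^{1/2}$ has norm $O_p(1)$. Therefore
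$$
\|\Sigma_{11}^{1/2}(\widehat\Omega-\widehat\Omega_{1+c})\Sigma_{11}^{1/2}\|=o_p(1),
$$
and the two ratios in Lemma 2.2 have the same limits for $\widehat\Omega$ as for $\widehat\Omega_{1+c}$. Here $\pi_j=0$ for $j>q$, while $h_j\to1$ and $z_j\to1+c_0$ for $j\le q$. The limits are $1+c_0$ and $(1+c_0)^2+c_0$. Dividing the second by the first gives the claim. □

*Proof of Theorem 5.1.* (i) We have $z_j\ge1$ and $z_j+ch_j/k\le k+c/k$. By Lemma 2.2, $\widehat\Omega_k/(k+c/k)$ satisfies (5.1) with $g=1/(k+c/k)$. The two choices of $k$ give $g^*$ and $g^+$.

(ii) Since (5.1) holds along every sequence, it holds uniformly in $(B,\mu)$ and hence under any prior. Let $b\sim\mathcal N_p(0,I)$, and let the other columns of $B$ be zero. Then (5.1) gives
$$
|\widehat\Omega\mu|^2+(b^T\widehat\Omega\mu)^2\le(1+o_p(1))\mu^T\widehat\Omega\mu,\qquad
\mu^T\widehat\Omega\mu\ge(1-o_p(1))\,g\,\mu^T\Sigma_{11}^{-1}\mu .\tag{A.12}
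$$
Write $b=\bar b+\eta$ with $\bar b=E[b\mid\hat b]$. Then $\eta\sim\mathcal N_p(0,I/(n'+1))$ is independent of $(\hat b,U)$, and $|\eta|^2=(1+o_p(1))c$.

First let $\mu$ have the law of $\eta$ and be independent of all other variables. Then $\mu^T\Sigma_{11}^{-1}\mu=(1+o_p(1))c$. Since $(\widehat\Omega,\mu)$ has the same law as $(\widehat\Omega,\eta)$, (A.12) gives
$$
\eta^T\widehat\Omega\eta\ge(1-o_p(1))gc .\tag{A.13}
$$

Next let $\mu=b$, $w=\widehat\Omega b$ and $\kappa=b^Tw/g$. By (A.12),
$$
|w|^2+g^2\kappa^2\le(1+o_p(1))g\kappa,\qquad \kappa\ge1-o_p(1).\tag{A.14}
$$
Lemma A.2 gives $\bar b^T\widehat\Omega\eta=O_p(n^{-1/2})|w|$, and $n^{-1/2}=o(\sqrt c)$. Hence
$$
\eta^T\widehat\Omega\eta=\eta^Tw-\bar b^T\widehat\Omega\eta\le(1+o_p(1))\sqrt c\,|w| .
$$
By (A.13), $|w|^2\ge(1-o_p(1))g^2c$. Substituting this in (A.14), we get
$$
1/g\ge(1-o_p(1))(\kappa+c/\kappa).\tag{A.15}
$$
Since $\kappa\ge1-o_p(1)$ and $\min_{t\ge1}(t+c/t)=1/g^*$, the first bound follows.

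Finally, let $\widehat\Omega$ be positive semidefinite. We need only consider subsequences on which $c\ge1$ and $g\ge g^+$, so that $gc\ge1/2$. By (A.14), $|w|=O_p(1)$. Therefore (A.13) gives
$$
g\kappa=b^T\widehat\Omega b\ge\eta^T\widehat\Omega\eta+2\bar b^T\widehat\Omega\eta\ge(1-o_p(1))gc .
$$
Thus $\kappa\ge(1-o_p(1))c$. Since $\min_{t\ge c}(t+c/t)=1+c$ for $c\ge1$, the second bound follows from (A.15). □

## References

[1] Chang, J., Ding, Y., Shi, Z., and Zhang, B. (2026). Zero variance portfolio. arXiv:2602.19462.

[2] Ding, Y., Li, Y., and Zheng, X. (2021). High dimensional minimum variance portfolio estimation under statistical factor models. *J. Econometrics*, **222**, 502-515.

[3] Donoho, D.L., and Ghorbani, B. (2018). Optimal covariance estimation for condition number loss in the spiked model. arXiv:1810.07403.

[4] Fan, J., Fan, Y., and Lv, J. (2008). High dimensional covariance matrix estimation using a factor model. *J. Econometrics*, **147**, 186-197.

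[5] Fan, J., Liao, Y., and Mincheva, M. (2011). High-dimensional covariance matrix estimation in approximate factor models. *Ann. Statist.*, **39**, 3320-3356.

[6] Goldberg, L.R., Gurdogan, H., and Kercheval, A. (2023). Portfolio optimization via strategy-specific eigenvector shrinkage. Working paper, CDAR, University of California, Berkeley.

[7] Goldberg, L.R., Papanicolaou, A., and Shkolnik, A. (2022). The dispersion bias. *SIAM J. Financial Math.*, **13**, 521-550.

[8] Gurdogan, H., and Shkolnik, A. (2024). The quadratic optimization bias of large covariance matrices. arXiv:2410.03053.

[9] Ikeda, Y., and Kubokawa, T. (2015). Linear shrinkage estimation of large covariance matrices with use of factor models. Discussion Paper CIRJE-F-958, University of Tokyo.

[10] Kobak, D., Lomond, J., and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *J. Machine Learning Research*, **21**(169), 1-16.

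[11] Ledoit, O., and Wolf, M. (2003). Improved estimation of the covariance matrix of stock returns with an application to portfolio selection. *J. Empirical Finance*, **10**, 603-621.

[12] Ledoit, O., and Wolf, M. (2017). Nonlinear shrinkage of the covariance matrix for portfolio selection: Markowitz meets Goldilocks. *Rev. Financial Studies*, **30**, 4349-4388.

[13] Shanken, J. (1992). On the estimation of beta-pricing models. *Rev. Financial Studies*, **5**, 1-33.
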